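\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\spa{span}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\diag{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{{\cal S}}
\newcommand{\cQ}{{\cal Q}}

\begin{document}

\title{Spectrahedral cones generated by matrices of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be the cone of positive semi-definite matrices obtained by relaxing a system of real homogeneous quadratic equations, and let $\rho$ be the largest rank of an extreme ray of $K$. The cones with $\rho = 1$ are called rank one generated (ROG) and have been classified. We describe $K$ for every value of $\rho$, provided that some irreducible component of the solution set spans the ambient space. Either $K$ is a linear section of a ROG cone, of codimension exactly $\rho-1$, or the equations can be chosen so that all but $\binom{\rho+2}{2}-2$ of them span a space of forms of rank at most $2\rho$. This number is the largest one allowed by the Barvinok--Pataki count. Conversely, each alternative bounds the rank of the extreme rays. For $\rho = 1$ we recover the necessity of minimal degree in the Blekherman--Smith--Velasco generalization of Hilbert's theorem on sums of squares. As applications we classify the irreducible varieties with $\rho \leq 2$ and show that the duals of cones of sums of squares of high degree have extreme rays of almost full rank.
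\end{abstract}

\section{Introduction}

Denote by $\cS^n$ the space of real symmetric $n \times n$ matrices, which we also view as quadratic forms, and by $\cS_+^n$ its positive semi-definite cone. A subspace $\cQ \subset \cS^n$ of dimension $q$ defines the spectrahedral cone
\[ K = \{ Z \in \cS_+^n \,|\, \langle Q,Z \rangle = 0 \ \ \forall\ Q \in \cQ \}. \]
This paper is concerned with the largest rank $\rho = \rho(K)$ of an extreme element of $K$. Equivalently, $\rho$ is the least number such that $K$ is generated by its elements of rank at most $\rho$. Following Hildebrand \cite{Hil}, we call $K$ {\it rank 1 generated} (ROG) if $\rho = 1$. We shall consider cones with the following property.

\begin{property} \label{prop}
There is an irreducible real algebraic set $X \subset \R^n$ which spans $\R^n$ and satisfies $xx^T \in K$ for all $x \in X$.
\end{property}

It suffices that the forms in $\cQ$ vanish on a real analytic arc which spans $\R^n$. A cone with Property \ref{prop} contains a positive definite matrix, so its linear hull is $L = \cQ^{\perp}$.

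There are two elementary ways to bound $\rho$ from above, both proved in Lemma \ref{upper}. Let $\delta(K)$ be the least codimension of $K$ in a ROG cone $K' \subset \cS_+^n$ containing it. Then
\begin{equation} \label{boundROG}
\rho \leq \delta(K) + 1.
\end{equation}
Next, let $b(q)$ be the largest $r$ with $\binom{r+1}{2} \leq q+1$. If $U \subset \R^n$ is a subspace of codimension $k$, and $\cQ|_U$ is the space of restrictions to $U$, then
\begin{equation} \label{boundBP}
\rho \leq k + b(\dim \cQ|_U).
\end{equation}
For $U = \R^n$ this is the bound $\rho \leq b(q)$ of Barvinok and Pataki \cite{Bar},\cite{Pat}. Our main result says that a small value of $\rho$ has no other cause.

\begin{theorem} \label{main}
Let $K$ have Property \ref{prop}. Then at least one of the following holds.

(a) The cone $K$ is a linear section, of codimension exactly $\rho-1$, of a ROG cone. The latter is defined by the quadrics containing a variety of minimal degree.

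(b) The space $\cQ$ has a subspace $J$ of codimension at most $\binom{\rho+2}{2}-2$ which consists of forms of rank at most $2\rho$. The forms in $J$ vanish on a common subspace $U \subset \R^n$ of codimension at most $2\rho$.
\end{theorem}

In case (a) the bound \eqref{boundROG} is an equality. In case (b) the right-hand side of \eqref{boundBP} is at most $3\rho$, and one can take $J = 0$ precisely when $\rho = b(q)$. None of these numbers depends on $n$. Neither alternative can be omitted, and neither can Property \ref{prop}.

\subsection{Motivation}

In this subsection we describe two settings in which $\rho$ arises, and what is known about it there.

\medskip

{\bf Quadratically constrained quadratic problems.} Consider the problem of minimizing $x^TSx$ over the unit vectors on which all forms in $\cQ$ vanish. Its semi-definite relaxation minimizes $\langle S,Z \rangle$ over the matrices $Z \in K$ with $\tr Z = 1$. The relaxation always has a solution of rank at most $\rho$. Since faces of spectrahedra are exposed, for some $S$ its only solution has rank $\rho$. Thus $\rho$ is the best rank guarantee that holds for all cost functions.

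The case $\rho = 1$, in which the relaxation is always exact, is the subject of \cite{Hil}, and of \cite{AKW} for inequality constraints. Larger values have been studied when the constraints prescribe a pattern of zeros in $Z$. Then $\rho$ is the sparsity order of a graph. The graphs of order 1 are the chordal ones \cite{AHMR}, and those of order 2 were determined by Laurent \cite{Lau}. In that setting the feasible set is a union of coordinate subspaces. Theorem \ref{main} treats the irreducible situation, for all values of $\rho$.

\medskip

{\bf Sums of squares.} Let $F$ be an $n$-dimensional space of real polynomials, or of analytic functions on a connected manifold. The dual of the cone of sums of squares of elements of $F$ is a spectrahedral cone with Property \ref{prop}. Here $\cQ$ is the space of quadratic relations in $F$, and $X$ is the Zariski closure of the set of point evaluations. An extreme element of rank greater than 1 separates some nonnegative function from the sums of squares.

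Blekherman, Smith and Velasco \cite{BSmV} proved that no such function exists on an irreducible projective variety with dense real points if and only if the variety has minimal degree. Blekherman, Sinn and Velasco \cite{BSiV} extended this to reducible varieties and thereby classified the ROG cones. They also bounded the {\it smallest} rank greater than 1 of an extreme element in terms of syzygies. The {\it largest} rank has been determined for particular varieties, notably for ternary sextics and quaternary quartics \cite{Ble} and for ternary forms \cite{BS}. To our knowledge, no structure theorem covering all irreducible varieties was available for any $\rho \geq 2$.

Our proof uses the quadratic persistence of a variety. This invariant was introduced by Blekherman, Sinn, Smith and Velasco \cite{BSSV} in order to bound the number of squares in a sum of squares.

\subsection{Outlook}

Section \ref{sec:prelim} fixes the notation and proves the upper bounds. In Section \ref{sec:lower} we perturb a sum of generic rank 1 matrices and obtain a lower bound on $\rho$. In Section \ref{sec:ROG} we show that (a) holds unless $K$ has an extreme element which satisfies a regularity condition. In Section \ref{sec:regular} we show that such an element forces (b). Section \ref{sec:appl} contains consequences and examples, and Section \ref{sec:concl} some open questions.

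\section{Preliminaries} \label{sec:prelim}

In this section we describe the faces of $K$ by tuples of vectors and collect the known results that we need.

\subsection{Notations}

Set $E = \cQ^*$. For $u,v \in \R^n$ write $Q(u,v) = u^TQv$, and let $u \cdot v \in E$ be the functional $Q \mapsto Q(u,v)$. This product is bilinear and symmetric, and $x \cdot x = 0$ for $x \in X$. We identify a tuple $V = (v_1,\dots,v_t)$ of vectors with an $n \times t$ matrix and set
\begin{align*}
\cQ(V) &= \{ Q \in \cQ \,|\, QV = 0 \}, & P(V) &= \spa\{ v_i \cdot v_j \} \subset E, \\
J(V) &= \{ Q \in \cQ \,|\, V^TQV = 0 \}, & B(V) &= \Big\{ A \in \cS^t \,\Big|\, \sum_{i,j} A_{ij}\, v_i \cdot v_j = 0 \Big\}.
\end{align*}
Then $J(V)$ is the annihilator of $P(V)$, and $\dim P(V) + \dim B(V) = \binom{t+1}{2}$. The space $\cQ(V)$ is the annihilator of $\sum_i v_i \cdot \R^n$.

\begin{definition}
The tuple $V$ is a {\it frame} if $\sum_i v_i \cdot v_i = 0$, that is, if $VV^T \in K$. The tuple $V$ and the matrix $VV^T$ are called {\it regular} if $\cQ(V) = 0$.
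\end{definition}

Regularity is the primal nondegeneracy of \cite{AHO}. It is an open condition. By the implicit function theorem the regular frames of length $t$ form a manifold, with tangent space
\[ T_V = \Big\{ (d_1,\dots,d_t) \,\Big|\, \sum_i v_i \cdot d_i = 0 \Big\}. \]

If the vectors of a frame $V$ are linearly independent, then the smallest face of $K$ containing $VV^T$ is $\{ VAV^T \,|\, A \in B(V) \cap \cS_+^t \}$. If $Vc = 0$, then $cc^T \in B(V)$. Hence for a frame of length $t \geq 2$,
\begin{equation} \label{extreme}
VV^T \mbox{ is extreme of rank } t \quad \Longleftrightarrow \quad B(V) = \R I.
\end{equation}

The following observation is familiar from the theory of matrix spaces of bounded rank \cite{Fla}.

\begin{lemma} \label{perturb}
Let $T(\varepsilon)$ be a smooth family of linear maps with $\rk T(\varepsilon) \leq \rk T(0)$ for small $\varepsilon$. Then $T'(0)$ maps $\ker T(0)$ into $\im T(0)$.
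\end{lemma}

\begin{proof}
The rank is constant near 0. Hence every $u \in \ker T(0)$ extends to a smooth curve with $T(\varepsilon)u(\varepsilon) = 0$. Differentiation gives $T'(0)u = -T(0)u'(0)$.
\end{proof}

\subsection{Upper bounds and varieties of minimal degree}

\begin{lemma} \label{upper}
The bounds \eqref{boundROG} and \eqref{boundBP} hold.
\end{lemma}

\begin{proof}
Let $Z$ be extreme in $K$. Let $K' \supset K$ be ROG, with $K$ of codimension $\delta$ in $K'$, and let $F$ be the smallest face of $K'$ containing $Z$. By extremality $\spa F \cap \spa K = \R Z$, so $\dim F \leq \delta+1$. By Carath\'eodory's theorem $Z$ is a sum of at most $\delta+1$ extreme elements of $F$, and these have rank 1.

Now let $h = \dim(U \cap \im Z) \geq \rk Z - k$. The matrices in $L$ with image in $U \cap \im Z$ form a space of dimension at least $\binom{h+1}{2} - \dim \cQ|_U$. By extremality they are multiples of $Z$. Hence $h \leq b(\dim \cQ|_U)$.
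\end{proof}

\begin{theorem} \label{mindeg}
Let $Y \subset \mathbb{CP}^{n-1}$ be an irreducible variety of codimension $c$ which lies in no hyperplane.

i) {\rm (Castelnuovo, see \cite{Zak}.)} At most $\binom{c+1}{2}$ linearly independent quadratic forms vanish on $Y$. Equality holds if and only if $Y$ has minimal degree, i.e., $\deg Y = c+1$.

ii) {\rm \cite[Theorem 1.1]{BSmV}} If $Y$ has minimal degree and its real points are Zariski dense, then every real quadratic form which is nonnegative on these points agrees on $Y$ with a sum of squares of real linear forms.
\end{theorem}

By duality, ii) implies that the real quadratic forms vanishing on $Y$ define a ROG cone.

\section{A lower bound on the rank} \label{sec:lower}

From now on $K$ has Property \ref{prop}, and $X$ is fixed. The sets $X^t$ are irreducible. A statement holds for {\it generic} tuples if it holds on a nonempty Zariski open subset of $X^t$. Such a statement remains true after any permutation of the points, and we shall use this symmetry repeatedly.

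\subsection{Quadratic persistence}

Let $q_t$ be the dimension of $\cQ(x_1,\dots,x_t)$ for generic $x_i \in X$. This is also its minimal dimension. Since $X$ spans $\R^n$, the sequence $q = q_0,q_1,\dots$ decreases strictly until it reaches zero.

\begin{definition}
The {\it persistence} is $\ell = \min\{ t \,|\, q_t = 0 \}$, and the {\it excess} is $f = q - \binom{\ell+1}{2}$.
\end{definition}

If $\cQ$ consists of all forms vanishing on $X$, then $\ell$ is the quadratic persistence of \cite{BSSV}. In that case the strict monotonicity in the next lemma is known from the same paper.

\begin{lemma} \label{persist}
i) The differences $\lambda_t = q_{t-1} - q_t$ satisfy $\lambda_1 > \dots > \lambda_{\ell} \geq 1$. In particular $f \geq 0$, and if $f < \ell$, then $q_{\ell-1} = 1$.

ii) Let $x_0,\dots,x_{\ell} \in X$ be generic. For $i \neq j$ there is a form $Q_{ij} \in \cQ$ with $Q_{ij}x_k = 0$ for all $k \neq i,j$ and $Q_{ij}(x_i,x_j) \neq 0$. In particular, the products $x_i \cdot x_j$, $i < j$, are linearly independent.
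\end{lemma}

\begin{proof}
For generic points, $\lambda_t$ is the dimension of the space $\cQ(x_1,\dots,x_{t-1})x$. For $t \leq \ell$ this space is nonzero, so it is not orthogonal to a generic $x_t$. Its subspace $\cQ(x_1,\dots,x_t)x$ is orthogonal to $x_t$. Hence $\lambda_t > \lambda_{t+1}$. Summation gives $q \geq \binom{\ell+1}{2} + \ell(\lambda_{\ell}-1)$, and $\lambda_{\ell} = q_{\ell-1}$. This proves i).

The $\ell-1$ points $x_k$, $k \neq i,j$, lie in the kernel of some nonzero $Q \in \cQ$. As $X$ spans $\R^n$, the function $Q(x_i,x_j)$ does not vanish identically on $X^2$. This proves ii).
\end{proof}

\subsection{Perturbing a generic frame}

If the products $x_i \cdot x_j$, $i < j$, are independent, then $B(x_1,\dots,x_t)$ is the space of diagonal matrices. We now show that a generic perturbation of the frame makes this space as small as the dimensions permit.

\begin{lemma} \label{first}
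Let $t \geq \max(\ell+1,2)$, and suppose that the products $x_i \cdot x_j$, $i < j$, of $t$ generic points of $X$ are linearly independent. Set $s = \min\big(t-1,\, q - \binom{t}{2}\big)$. Then $\rho \geq s+1$. If $s = t-1$, then $K$ has a regular extreme element of rank $t$.
\end{lemma}

\begin{proof}
Let $\Omega \subset X^t$ be the nonempty Zariski open set on which the products are independent and any $t-1$ of the points form a regular tuple. For $V = (x_1,\dots,x_t) \in \Omega$ set $\bar E = E/P(V)$, and let $N_i$ be the image of $x_i \cdot \R^n$ in $\bar E$. Then $\dim \bar E = q - \binom{t}{2}$, and any $t-1$ of the spaces $N_i$ span $\bar E$.

For $d \in T_V$ let $\nu_i \in N_i$ be the image of $x_i \cdot d_i$. Then $\sum_i \nu_i = 0$. Every tuple $\nu_i \in N_i$ with sum zero arises in this way, because an error term in $P(V)$ can be removed by adding combinations of the $x_j$ to the $d_i$. Set
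\[ C = \spa\{ \nu_1,\dots,\nu_t \}, \qquad D = \Big\{ a \in \R^t \,\Big|\, \sum_i a_i\nu_i = 0 \Big\}. \]
The space $D$ contains the all-ones vector.

The pairs $(V,d)$ form a vector bundle over $\Omega$. This is an irreducible set on which the permutations of the indices act. Choose $(V,d)$ generic in it, so that $\sigma = \dim C$ is maximal. Some $\sigma$ of the vectors $\nu_i$ are independent, and by symmetry any $\sigma$ of them are. Thus every nonzero element of $D$ has at least $\sigma+1$ nonzero entries.

We claim that $\sigma = s$. Clearly $\sigma \leq s$. Suppose that $\sigma < t-1$, so that $\dim D \geq 2$. If an equation $a_i = a_j$ held on $D$ for generic $(V,d)$, then by symmetry all of them would, and $D$ would be a line. Hence we may choose $a \in D$ with distinct entries.

Let $\nu_i' \in N_i$ be any tuple with sum zero. The vectors $\nu_i + \varepsilon\nu_i'$ span a space of dimension at most $\sigma$. By Lemma \ref{perturb} we get $\sum_i a_i\nu_i' \in C$. It follows that the rule
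\[ \sum_i \nu_i' \ \mapsto \ \sum_i a_i\nu_i' + C, \qquad \nu_i' \in N_i \mbox{ arbitrary}, \]
defines a linear map $\bar E \to \bar E/C$. This map sends each $\nu_i$ to zero, so it induces an endomorphism of $\bar E/C$. The endomorphism acts on the image of $N_i$ as the scalar $a_i$. These images are therefore independent subspaces. But each of them lies in the sum of the others, so they all vanish. Thus $C = \bar E$, which proves the claim.

Now choose a curve $V(\varepsilon) = (v_1,\dots,v_t)$ of regular frames with $v_i = x_i + \varepsilon d_i + O(\varepsilon^2)$. A matrix $A \in B(V(\varepsilon))$ of unit norm satisfies
\[ \sum_{i \neq j} A_{ij}\, v_i \cdot v_j + 2\varepsilon \sum_i A_{ii}\, x_i \cdot d_i = O(\varepsilon^2). \]
The independence of the products gives $A_{ij} = O(\varepsilon)$ for $i \neq j$. Dividing by $\varepsilon$, we see that every limit of such matrices as $\varepsilon \to 0$, $\varepsilon \neq 0$, has the form $\diag(a)$ with $a \in D$. Hence for small $\varepsilon \neq 0$ we have $\dim B(V(\varepsilon)) \leq \dim D = t-s$, and every nonzero matrix in $B(V(\varepsilon))$ has rank at least $s+1$.

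The vectors $x_i$ are linearly independent, as one sees by multiplying a relation among them by each $x_j$. So are the $v_i$ for small $\varepsilon$. Therefore the extreme elements of the smallest face containing $V(\varepsilon)V(\varepsilon)^T$ have rank at least $s+1$. If $s = t-1$, then $B(V(\varepsilon)) = \R I$, and \eqref{extreme} applies.
\end{proof}

\begin{corollary} \label{lower}
We have $\rho \geq \min(\ell,f)+1$. If $f \geq \ell$, then $K$ has a regular extreme element of rank $\ell+1$.
\end{corollary}

\begin{proof}
For $\ell = 0$ we have $K = \cS_+^n$, and the claim is trivial. Otherwise apply Lemma \ref{first} with $t = \ell+1$, which is possible by Lemma \ref{persist} ii).
\end{proof}

\section{Construction of the ROG cone} \label{sec:ROG}

In this section we treat the case $f < \ell$. We attach a generic vector of small length to $\ell-1$ points of $X$. Either this yields an extreme element, or the forms $Q_{ij}$ satisfy identities which make them the equations of a variety of minimal degree.

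\begin{lemma} \label{scroll}
Let $\ell \geq 2$ and $q_{\ell-1} = 1$. Suppose that $K$ has no regular extreme element of rank $\ell$. Then for generic $x_0,\dots,x_{\ell} \in X$ the forms $Q_{ij}$ are a basis of the quadratic forms vanishing on a variety $Y$ of minimal degree and codimension $\ell$. The real points of $Y$ are Zariski dense.
\end{lemma}

\begin{proof}
Let $\Omega \subset X^{\ell+1}$ be the nonempty Zariski open set on which any $\ell$ of the points form a regular tuple, any $\ell-1$ of them lie in the kernel of a unique form in $\cQ$ up to scaling, and Lemma \ref{persist} ii) holds. We may take $Q_{ij} = Q_{ji}$. For distinct $i,j \in \{1,\dots,\ell\}$ and $w \in \R^n$ define
\[ R_{ij}^w = Q_{0i}(x_i,w)\,Q_{ij} - Q_{ij}(x_i,w)\,Q_{0i} \in \cQ, \qquad h_{ij}(w) = R_{ij}^w(w,w). \]
Then $h_{ij}$ is a cubic polynomial in $w$, and
\begin{equation} \label{Rprop}
R_{ij}^w(x_i,w) = 0, \qquad R_{ij}^wx_k = 0 \quad \mbox{for } k \neq 0,i,j.
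\end{equation}

We first show that the product $h_{1\ell} \cdots h_{\ell-1,\ell}$ vanishes at every real zero $w$ of $Q_{0\ell}$ close to $x_0$. Assume for contradiction that it does not vanish at such a point $w$. In this part of the proof the indices $i,k$ range over $1,\dots,\ell-1$. Since $w$ is close to $x_0$, the tuple $(x_1,\dots,x_{\ell-1},w)$ is regular and its products of distinct vectors are independent.

The form $Q_{0\ell}$ spans the annihilator of $\sum_i x_i \cdot \R^n$, and it vanishes at $w$. Hence there are vectors $y_i$ with
\begin{equation} \label{absorb}
w \cdot w + 2\sum_i x_i \cdot y_i = 0.
\end{equation}
By regularity, the derivative of the left-hand side with respect to $(w,y)$ is surjective. So $(w,y)$ extends to a smooth solution $(w(\varepsilon),y(\varepsilon))$ of
\[ w \cdot w + 2\sum_i x_i \cdot y_i + \varepsilon^2\sum_i y_i \cdot y_i = 0. \]
Then $v_i = x_i + \varepsilon^2y_i(\varepsilon)$ and $v_{\ell} = \varepsilon w(\varepsilon)$ form a frame $V$, which is regular for small $\varepsilon \neq 0$. As $\varepsilon \to 0$, the vectors $v_i \cdot v_k$ for $i < k$, $\varepsilon^{-1}v_i \cdot v_{\ell}$, and $\varepsilon^{-2}v_i \cdot v_i$ tend to
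\begin{equation} \label{limits}
x_i \cdot x_k, \qquad x_i \cdot w, \qquad 2x_i \cdot y_i.
\end{equation}
By \eqref{Rprop} the form $R_{i\ell}^w$ annihilates all vectors in \eqref{limits} except possibly $2x_i \cdot y_i$. By \eqref{absorb} its value on this vector is $-h_{i\ell}(w) \neq 0$. Thus the $\binom{\ell+1}{2}-1$ vectors \eqref{limits} are linearly independent, and $B(V) = \R I$ for small $\varepsilon \neq 0$. By \eqref{extreme} we have found a regular extreme element of rank $\ell$, a contradiction.

The form $Q_{0\ell}$ is not a product of real linear forms, because it vanishes on $X$. It has the nonsingular real zero $x_0$. Hence it is irreducible, and its real zeros near $x_0$ are Zariski dense in its zero set. We conclude that at every point of $\Omega$, the form $Q_{0\ell}$ divides $h_{i\ell}$ for some $i$.

For fixed $i$ this divisibility is a Zariski closed condition on $\Omega$. As $\Omega$ is irreducible, it holds on all of $\Omega$ for one value of $i$. Permuting the points, we obtain
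\begin{equation} \label{divides}
Q_{0j} \mbox{ divides } h_{ij} \quad \mbox{for all distinct } i,j \in \{1,\dots,\ell\}.
\end{equation}

Fix a tuple in $\Omega$. For $j,k \geq 1$ the number $Q_{0j}(x_0,x_k)$ is nonzero exactly when $j = k$. Hence $Q_{01},\dots,Q_{0\ell}$ have independent gradients at $x_0$. Near $x_0$ their common complex zeros form a manifold $M$ of codimension $\ell$. For $w \in M$ relation \eqref{divides} yields
\[ 0 = h_{ij}(w) = Q_{0i}(x_i,w)\,Q_{ij}(w,w). \]
The first factor on the right is nonzero near $x_0$. So all forms $Q_{ij}$, $0 \leq i < j \leq \ell$, vanish on $M$ near $x_0$.

Thus $x_0$ is a smooth real point of the common zero set of these forms. The unique irreducible component through $x_0$ is the cone over a projective variety $Y$ of codimension $\ell$ with dense real points. It contains $X$, since $X$ is irreducible and contains $x_0$. Hence $Y$ lies in no hyperplane. The $\binom{\ell+1}{2}$ forms $Q_{ij}$ are independent, as evaluation on the pairs $(x_i,x_j)$ shows. Theorem \ref{mindeg} i) completes the proof.
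\end{proof}

We now come to the main result of this section.

\begin{theorem} \label{dichotomy}
Either $K$ has a regular extreme element of rank at least $\ell$, or alternative (a) of Theorem \ref{main} holds with a variety of codimension $\ell$ and with $\rho = f+1$.
\end{theorem}

\begin{proof}
Suppose there is no such element. Then $\ell \geq 2$, because for $\ell \leq 1$ the matrix $xx^T$ is regular for generic $x \in X$. By Corollary \ref{lower} we have $f < \ell$ and $\rho \geq f+1$. By Lemma \ref{persist} we have $q_{\ell-1} = 1$, so Lemma \ref{scroll} applies. By Theorem \ref{mindeg} ii) the forms $Q_{ij}$ define a ROG cone $K' \supset K$. The codimension of $K$ in $K'$ is $q - \binom{\ell+1}{2} = f$, and \eqref{boundROG} gives $\rho \leq f+1$.
\end{proof}

Note that $K'$ can be computed by linear algebra from $\ell+1$ generic feasible points.

\section{Cones with a regular extreme element} \label{sec:regular}

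In this section we try to lengthen a regular extreme frame by one vector. We show that this can fail only in the way described in (b). Property \ref{prop} is not needed here.

\begin{theorem} \label{regular}
Suppose that $K$ has regular extreme elements, and let $r$ be their largest rank. Then $\cQ$ has a subspace $J$ of codimension at most $\binom{r+2}{2}-2$ consisting of forms of rank at most $2r$.
\end{theorem}

For the proof let $V$ be a regular frame of length $r$ with $B(V) = \R I$. Set $t = r+1$, and let $G$ be the manifold of regular frames of length $t$. It contains $W_0 = (V,0)$. By \eqref{extreme} and the maximality of $r$, we have $\dim B(W) \geq 2$ for all $W \in G$. Let $G^{\circ} \subset G$ be the open dense subset on which $\dim B(W)$, and hence $\dim J(W)$, is locally constant.

\begin{lemma} \label{module}
Let $W \in G^{\circ}$, $A \in B(W)$ and $Q \in J(W)$. Then there is $Q' \in J(W)$ with $Q'W = QWA$.
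\end{lemma}

\begin{proof}
Apply Lemma \ref{perturb} to the map $A \mapsto \sum_{i,j} A_{ij}\,w_i \cdot w_j$ along a curve in $G^{\circ}$ with tangent $d \in T_W$. We get $\sum_{i,j} A_{ij}\,w_i \cdot d_j \in P(W)$. Hence the functional $d \mapsto \sum_{i,j} A_{ij}\,Q(w_i,d_j)$ vanishes on $T_W$. It therefore equals $d \mapsto \sum_j Q'(w_j,d_j)$ for some $Q' \in \cQ$. This means that $Q'W = QWA$, and then $W^TQ'W = W^TQWA = 0$.
\end{proof}

By iteration, the lemma also holds with any polynomial in $A$ in place of $A$.

\begin{lemma} \label{kernel}
For every $W \in G^{\circ}$ sufficiently close to $W_0$ there is a unit vector $u \in \R^t$ such that $QWu = 0$ for all $Q \in J(W)$.
\end{lemma}

\begin{proof}
Suppose the claim fails along a sequence $W_k \to W_0$. Since $\dim B(W_k) \geq 2$, there is $A_k \in B(W_k)$ of unit norm whose upper left $r \times r$ block has trace zero. Passing to a subsequence, let $A_k \to A \in B(W_0)$. The upper left block of $A$ lies in $B(V) = \R I$, so it vanishes:
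\[ A = \begin{pmatrix} 0 & z \\ z^T & \alpha \end{pmatrix} \neq 0. \]
Such a matrix has a simple nonzero eigenvalue, and the last entry of a corresponding unit eigenvector $u$ is nonzero. For large $k$ the matrix $A_k$ then has a simple eigenvalue with unit eigenvector $u_k \to u$. The projection $u_ku_k^T$ is a polynomial in $A_k$.

By assumption $QW_ku_k \neq 0$ for some $Q \in J(W_k)$. Lemma \ref{module} provides a nonzero $Q_k \in \cQ$ with $Q_kW_k = QW_ku_ku_k^T$, and hence $Q_kW_k = Q_kW_ku_ku_k^T$. Normalize $Q_k$ and pass to a limit $Q_0 \neq 0$. Then $Q_0W_0 = Q_0W_0uu^T$. The last column of this identity gives $Q_0W_0u = 0$. Thus $Q_0W_0 = 0$, contradicting the regularity of $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
Let $G' \subset G^{\circ}$ be a nonempty connected open set on which Lemma \ref{kernel} applies. The set
\[ {\cal J} = \{ (W,Q) \,|\, W \in G',\ Q \in J(W) \} \]
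is a smooth vector bundle over $G'$. Its tangent vectors $(\Delta,\dot Q)$ at $(W,Q)$ satisfy
\begin{equation} \label{linearized}
\Delta \in T_W, \qquad \dot Q \in \cQ, \qquad \Delta^TQW + W^TQ\Delta + W^T\dot QW = 0.
\end{equation}
The solution space of \eqref{linearized} has dimension at most $\dim T_W + \dim J(W) = \dim {\cal J}$. It therefore coincides with the tangent space.

On an open dense subset of ${\cal J}$, both the rank of the matrix $QW$ and the rank of the differential of the projection $(W,Q) \mapsto Q$ are locally constant. Fix $(W,Q)$ in this subset and take $u$ from Lemma \ref{kernel}. Then $k = \rk QW \leq r$.

Let $y \in \R^n$ satisfy $W^TQy = 0$. The product $(Wu) \cdot y$ is annihilated by $J(W)$, so it lies in $P(W)$. Write $(Wu) \cdot y = \sum_{i,j} S_{ij}\,w_i \cdot w_j$ with $S \in \cS^t$, and set
\[ \Delta = yu^T - WS. \]
Then $\Delta \in T_W$ and $W^TQ\Delta = 0$, so $(\Delta,0)$ solves \eqref{linearized}. By the constant rank theorem there is a curve $(W(\varepsilon),Q)$ in ${\cal J}$, with $Q$ fixed, such that $W(0) = W$ and $W'(0) = \Delta$. The rank of $QW(\varepsilon)$ is constant near 0, and $QWu = 0$. By Lemma \ref{perturb} we have $Q\Delta u \in \im QW$. Since $\Delta u = y - WSu$, this gives $Qy \in \im QW$.

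We have shown that $Q$ maps a subspace of codimension $k$ into a subspace of dimension $k$. Hence $\rk Q \leq 2k \leq 2r$. By density this bound holds on all of ${\cal J}$. Finally, for $W \in G'$ the codimension of $J = J(W)$ in $\cQ$ equals $\binom{t+1}{2} - \dim B(W) \leq \binom{r+2}{2}-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{dichotomy} we may assume that $K$ has a regular extreme element. Theorem \ref{regular} then provides $J$, with $r \leq \rho$. Let $Q \in J$ have maximal rank, and set $U = \ker Q$. For $Q' \in J$, Lemma \ref{perturb} applied to $Q + \varepsilon Q'$ shows that $Q'U \subset \im Q = U^{\perp}$. Thus $Q'$ vanishes on $U$.
\end{proof}

\section{Consequences and examples} \label{sec:appl}

In this section we specialize the theorem and examine its sharpness. We begin with $\rho = 1$. A nonzero form of rank at most 2 cannot vanish on $X$, so (b) reduces to $q \leq 1$. Thus every ROG cone with Property \ref{prop} comes from a variety of minimal degree. This is the converse of Theorem \ref{mindeg} ii) proved in \cite{BSmV}.

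\subsection{Codimension in a ROG cone}

\begin{lemma} \label{deltaf}
We have $\delta(K) \geq f$.
\end{lemma}

\begin{proof}
A ROG cone $K' \supset K$ has Property \ref{prop} with the same set $X$, and its persistence satisfies $\ell' \leq \ell$. By Corollary \ref{lower} its excess is zero. Hence it is defined by at most $\binom{\ell+1}{2}$ forms.
\end{proof}

If the complex solution set is irreducible too, then the ROG cones alone account for bounded rank.

\begin{corollary} \label{cubic}
Suppose that the complex zero set of $\cQ$ has the same dimension as $X$. Then $\rho - 1 \leq \delta(K) \leq 3\rho^3$.
\end{corollary}

\begin{proof}
The lower bound is \eqref{boundROG}. For the upper bound we may assume, by Theorems \ref{dichotomy} and \ref{regular}, that $\ell \leq \rho$ and that (b) holds. Intersecting the complex zero set with the complexification of $U$, we see that its codimension $c$ is at most $2\rho + \binom{\rho+2}{2} - 2 \leq 3\rho^2$. At a smooth point $x \in X$ the space $\cQ x$ is orthogonal to the tangent space, so $\lambda_1 \leq c$. Therefore $\delta(K) \leq q \leq \ell\lambda_1 \leq 3\rho^3$.
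\end{proof}

\subsection{Cones generated by matrices of rank at most 2}

The next result is the counterpart of Laurent's theorem \cite{Lau} for irreducible varieties.

\begin{theorem}
Let $\cQ$ consist of all quadratic forms vanishing on $X$. Then $\rho \leq 2$ if and only if $q \leq 4$ or $K$ is a section of codimension at most 1 of a ROG cone.
\end{theorem}

\begin{proof}
Both conditions are sufficient by Lemma \ref{upper}. Conversely, let $\rho \leq 2$ and $q \geq 5$. If $\ell \geq 3$, then Theorem \ref{dichotomy} gives the claim. If $\ell = 2$, then $f \geq 2$, contradicting Corollary \ref{lower}. It remains to exclude $\ell = 1$. By Lemma \ref{first} with $t = 3$, it suffices to show that the products of three generic points are independent.

Assume they are not. Fix generic $x_1,x_2 \in X$, and let $\alpha(v),\beta(v)$ be the classes of $x_1 \cdot v$, $x_2 \cdot v$ in $E/\R(x_1 \cdot x_2)$. This space has dimension $q-1 \geq 4$, and the maps $\alpha,\beta$ are surjective because $\ell = 1$. By assumption $\beta(x) = \kappa(x)\alpha(x)$ for generic $x \in X$, with a scalar $\kappa(x)$.

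Fix one such $x$, and choose independent functionals $\varphi,\psi$ vanishing on $\alpha(x)$. The form
\[ (\varphi \circ \alpha)(\psi \circ \beta) - (\psi \circ \alpha)(\varphi \circ \beta) \]
vanishes on $X$, so it belongs to $\cQ$. It has $x$ in its kernel, so it is zero. As $\varphi \circ \alpha$ and $\psi \circ \alpha$ are independent linear forms, $\varphi \circ \beta$ is a constant multiple of $\varphi \circ \alpha$. Hence $\kappa$ is constant. Since $X$ spans $\R^n$, we get $\beta = \kappa\alpha$, and $\kappa \neq 0$.

The vector $z = x_2 - \kappa x_1$ thus satisfies $z \cdot \R^n \subset \R(x_1 \cdot x_2)$ and $z \cdot z \neq 0$. By irreducibility the products $x_1 \cdot x_2$, which span $E$, do not lie on finitely many lines. So we can construct $z_0,\dots,z_n$ in this way from pairs with mutually non-proportional products. Then $z_i \cdot z_j = 0$ for $i \neq j$, while $z_i \cdot z_i \neq 0$. This makes $n+1$ vectors in $\R^n$ linearly independent, which is impossible.
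\end{proof}

\subsection{Sums of squares of forms}

Let $K$ be the dual of the cone of sums of squares of forms of degree $d$ in $m+1$ variables. It consists of matrices of size $n = \binom{d+m}{m}$. For $m = 2$ and $d \geq 4$ it is known that $\rho = n-4$ \cite{BS}. We obtain extreme elements of almost full rank for every $m \geq 2$.

\begin{corollary}
For fixed $m \geq 2$ and all sufficiently large $d$, we have $\rho \geq n - \sqrt{2^{m+1}n}$.
\end{corollary}

\begin{proof}
Here $\dim L = \binom{2d+m}{m} \leq 2^mn$. The quadratic forms with $\ell$ generic points of $X$ in their kernel meet $\cQ$ only in zero. Hence $\binom{n-\ell+1}{2} \leq \dim L$, and $\ell \geq n - \sqrt{2^{m+1}n}$. By Theorem \ref{dichotomy} it suffices to exclude that $\rho = f+1$ and $X$ lies on a variety of minimal degree and codimension $\ell$.

For $\ell \geq 4$ such a variety is a rational normal scroll \cite{EH}. It is the rank 1 locus of a $2 \times (\ell+1)$ matrix of linear forms in which every nontrivial combination of the rows has independent entries. On $X$ this becomes a rank 1 matrix of forms of degree $d$. It factors as $gu^T$, where $g$ is a nonconstant pair of coprime forms and the entries of $u$ are independent forms of one degree less than $d$. Hence $\ell+1 \leq \binom{d-1+m}{m} \leq n-d$, and
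\[ f \geq \binom{n+1}{2} - 2^mn - \binom{n-d}{2} \geq (d+1)(n-d) - 2^mn. \]
For large $d$ this exceeds $n$, which is incompatible with $\rho = f+1$.
\end{proof}

\subsection{Examples}

\begin{example}
Alternative (a) is needed for every value of $\rho$. Let $0 \leq k < m$. In the variables $a,a' \in \R^m$, $y \in \R^k$, let $\cQ$ be spanned by the minors $a_ia_j' - a_ja_i'$ and the forms $y_j^2 - a_j^2 - a_m^2$, $j \leq k$. Let $X$ be the Zariski closure of the set given by $a' = sa$, $s \in \R$, $a_m > 0$, $y_j = (a_j^2+a_m^2)^{1/2}$.

A form in $\cQ$ with a generic point of $X$ in its kernel is a combination of the minors, that is, a skew form in $a,a'$. It follows that $\ell = m-1$ and $f = k$. The minors define a ROG cone by Theorem \ref{mindeg}. So $\rho = k+1$ by Corollary \ref{lower} and \eqref{boundROG}. For fixed $k$ and large $m$ alternative (b) fails, since it would imply $q = O(m)$.
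\end{example}

\begin{example}
Alternative (b) is needed, with $J \neq 0$. Let $\cQ$ be spanned by the $m$ entries of $Mu$, in the variables $u \in \R^3$, $M \in \R^{m \times 3}$. Let $X$ be the closure of the part of the zero set where $u_1 \neq 0$. Then $\ell = 1$, and $\delta(K) \geq m-1$ by Lemma \ref{deltaf}. On the other hand, \eqref{boundBP} with $U = \{u = 0\}$ gives $\rho \leq 4$.
\end{example}

\begin{example}
The exponent 3 in Corollary \ref{cubic} is optimal. Let $m = k^2$, and regard $a,a' \in \R^m$ as polynomials of degree less than $m$. Let $\cQ$ be spanned by the $2m-3$ coefficients of their Wronskian and by the minors $a_ia_j' - a_ja_i'$ with $i \leq k$. The complex zero set consists of the linearly dependent pairs, and we let $X$ be its real part.

Taking $U = \{ a_i = a_i' = 0,\ i \leq k \}$ in \eqref{boundBP} gives $\rho \leq 4k$. The restriction of $\cQ$ to a subspace of dimension $t$ has dimension at most $2kt+2m$. By Lemma \ref{persist} ii) we get $\binom{\ell+1}{2} \leq 2k(\ell+1)+2k^2$, so $\ell \leq 6k$. Since $q \geq k^3 - \binom{k+1}{2}$, Lemma \ref{deltaf} yields $\delta(K) \geq k^3 - O(k^2)$.
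\end{example}

\begin{example}
Property \ref{prop} is needed. The cone in $\cS_+^4$ defined by $Z_{13} = Z_{24} = 0$ has $\rho = 2$, since the 4-cycle is not chordal and $b(2) = 2$. The direct sum of $N$ copies of it also has $\rho = 2$, and it has a face of dimension $N$ whose image $H$ has dimension $2N$. In a ROG cone containing the direct sum, the face with image $H$ has dimension at least $2N$. Hence $\delta(K) \geq N$, and (a) fails for large $N$. The restriction of $\cQ$ to $H$ has codimension $N$ in the space of all forms on $H$. Its further restriction to a subspace of codimension at most 4 therefore has dimension of order $N^2$, so (b) fails too.
\end{example}

\section{Conclusions and open questions} \label{sec:concl}

We have shown that for quadratic equations with an irreducible spanning set of solutions, the extreme rays of the semi-definite relaxation have small rank for only two reasons. Either the Barvinok--Pataki count applies on a subspace of small codimension, or the relaxation is cut out of a ROG cone by few equations. In the latter case Theorem \ref{dichotomy} gives the largest rank exactly, as $q - \binom{\ell+1}{2} + 1$.

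In case (b) with $J \neq 0$ we have shown only that \eqref{boundBP} is sharp up to a factor 3. We do not know an exact formula for $\rho$ in this case.

For a reducible solution set, Theorem \ref{main} applies to the face of $K$ supported on the span of each component. It does not describe how these faces fit together. For $\rho = 1$ this is answered in \cite{BSiV}, and for larger $\rho$ we leave it open.

We have also not treated complex or quaternionic Hermitian matrices. There the product of two points can impose more than one real condition, and Lemma \ref{persist} would have to be replaced.

\end{document}
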